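# TrapTop: A Constant-Factor Approximation for Maximizing the Smallest Eigenvalue of a Grounded Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ vertices of a graph to maximize the smallest eigenvalue of the grounded Laplacian is a basic design problem in network control and learning on graphs. It is NP-hard, and to our knowledge no constant-factor approximation was known. We present `TrapTop`, a deterministic polynomial-time algorithm that attains a constant fraction of the optimum with at most $k$ vertices, on every weighted graph. It adapts an idea from federated conversational bandits: find the deficient eigen-directions of an information matrix and top them up with the best-aligned available probes. The method also applies to algebraic connectivity. For any $1\le\ell\le k$, it adds at most $k+\ell$ edges and attains an $\Omega(\ell/k)$ fraction of the best value possible with $k$ edges. For small budgets, the previous guarantee was quadratic in the optimum.

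## 1 Introduction

Many networked systems can afford to observe or steer only a few of their nodes. A controller drives a few leaders and lets the other agents follow. A recommender interviews a few users and infers the preferences of the rest from a similarity graph.

In both cases, the quality of the chosen ("pinned") set $S$ is the smallest eigenvalue $\Lambda(S)$ of the Laplacian with the rows and columns of $S$ deleted. It is the rate at which followers converge to their leaders [13]. Its inverse is the worst-case squared error of interpolating, from $S$, a signal of unit Laplacian energy. A companion problem, posed by Ghosh and Boyd [8], is to add $k$ edges so as to maximize the algebraic connectivity.

Existing methods have three limitations.

- First, maximizing $\Lambda$ is NP-hard and $\Lambda$ is not submodular [14]. The available selection rules [2, 3, 14] come without an approximation ratio. The greedy rule can lose a factor linear in the number of vertices (Section 4).
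- Second, the submodular reformulation of Clark et al. [6] relaxes the budget by an instance-dependent amount.
- Third, for edge addition, Kolla et al. [10] obtain value $\Omega(\mathrm{OPT}^2/\Delta)$ with $O(k)$ weighted edges, where $\Delta$ bounds the degrees. The resulting ratio is polynomially small when the optimum is.

We approach these problems through `FedConPE` of Li, Liu and Lui [11]. Each of its clients diagonalizes an information matrix and reports the eigen-directions below a threshold. The server then supplies the key terms closest to those directions. Here the Laplacian plays the role of the information matrix, and pins or edges play the role of key terms. Appendix E reviews related work and credits the other tools we use.

Our contributions are as follows.

- We give a top-up procedure that needs no alignment between individual probes and eigenvectors. The number of probes it selects has no additive dependence on the dimension.
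- We give a constant-factor approximation for pinning that respects the budget exactly. Since a ratio above $2/3$ is NP-hard, this determines the approximability up to the value of the constant.
- For any fixed $\eta>0$, we give a constant-factor approximation for algebraic connectivity using $\lceil(1+\eta)k\rceil$ edges, when any missing edge may be added.

## 2 Problem Formulation

### 2.1 Pinning and Edge Addition

Let $G$ be an undirected graph on a set $V$ of $n\ge2$ vertices, with weights $w_{uv}\ge0$ and Laplacian $L$. For $f\in\mathbb R^V$, write
$$\mathcal E(f)=f^{\mathsf T}Lf=\sum_{\{u,v\}}w_{uv}\,(f(u)-f(v))^2 .$$
Products and maxima of functions are pointwise, $\|\cdot\|$ is the Euclidean or operator norm, and $e_v$ is a standard basis vector.

**Pinning.** Each vertex has a gain $\kappa_v\in[0,\infty]$. With the convention $\infty\cdot0=0$, define
$$\Lambda(S)=\inf_{f\ne0}\frac{\mathcal E(f)+\sum_{s\in S}\kappa_sf(s)^2}{\|f\|^2},\qquad \mathrm{OPT}_{\rm pin}=\max_{|S|\le k}\Lambda(S),$$
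where $1\le k<n$. Infinite gains give the grounded Laplacian. Finite gains model bounded feedback or noisy samples, and zero gain marks an unavailable vertex.

**Edge addition.** Here $G$ is simple and unweighted. Let $\mathrm{OPT}_{\rm edge}$ be the maximum of the second-smallest Laplacian eigenvalue $\lambda_2(G+F)$ over sets $F$ of at most $k$ non-edges.

### 2.2 Computation Model

We count real arithmetic operations and charge $O(n^3)$ for a symmetric eigendecomposition. Let $\Delta$ be the largest weighted degree, and let $\omega$ be the smallest positive number among the weights and gains. For pinning we assume that $G$ has an edge, since otherwise the optimum is zero.

## 3 Algorithms & Theoretical Analysis

### 3.1 Challenges

Three obstacles prevent a direct use of the rule in [11].

**Alignment.** That rule assumes that every unit vector is close to some key term. A Laplacian eigenvector may have inner product only $n^{-1/2}$ with every $e_v$. Such probes create large cross terms between eigen-directions.

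**Saturation.** Fractional pins can be far more useful than real ones. On a path with unit gains, spreading one pin evenly gives eigenvalue $1/n$, while any real pin gives $O(1/n^2)$.

**Budget.** Rounding normally inflates the number of pins by a constant factor. This cannot be undone by discarding pins, because missing one component of a disconnected graph makes the value zero.

### 3.2 Intuition of Utilizing Capacities

Let $\lambda$ be a guess of the optimum, and aim for the lower level $\mu=\varepsilon\lambda$. Define the *capacity* and the *potential* of a vertex $v$ by
$$c_v=\frac1{e_v^{\mathsf T}(L+\mu I)^{-1}e_v},\qquad h_v=c_v(L+\mu I)^{-1}e_v .$$
We credit a pin only with the capped gain $\gamma_v=\min\{c_v,\kappa_v\}$, which accounts for saturation. Also let
$$g_v=(4h_v-3)_+,\qquad C_v=\{u:h_v(u)>3/4\}.$$
We call $C_v$ the *cell* of $v$. We call $v$ a *trap* if
$$c_v\le\kappa_v\quad\text{and}\quad\mathcal E(g_v)<\tfrac\lambda2\|g_v\|^2 .$$

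An optimal solution must place a pin in the cell of every trap. Traps with disjoint cells can therefore be pinned at no loss in the budget. We show that every optimal pin not already served by these traps can be replaced, at level $\mu$, by an $O(\varepsilon)$ fraction of a capped pin. For small $\varepsilon$, this saving pays for the inflation caused by rounding.

### 3.3 `TrapTop` Algorithms

#### 3.3.1 Top-up Algorithm

Algorithm 1 raises a floor $t$ under the deficient eigenspace. Whenever the floor comes too close to the spectrum, it adds the probe best aligned with the endangered directions.

> **Algorithm 1:** `TopUp`$(A,\mu,r,\{b_i\})$
>
> **Input:** a matrix $A\succeq0$, a level $\mu>0$, a number $r\ge0$, and probe vectors $b_i$.
>
> 1. Diagonalize $A$. Let $\Pi$ project onto the span of its eigenvectors with eigenvalue at most $\mu/3$.
> 2. Set $u_i=(A+\mu I)^{-1/2}b_i$, $J=\emptyset$, $t=0$ and $\delta=1/\lceil1+2\sqrt{8r}\rceil$.
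> 3. While $t<13$:
>    - Compute $Z=\big(12I+\sum_{i\in J}u_iu_i^{\mathsf T}-t\Pi\big)^{-1}$.
>    - If $\|Z\Pi\|_F^2\le8r$, increase $t$ by $\delta$.
>    - Otherwise, add to $J$ an index $i\notin J$ maximizing $\|\Pi Zu_i\|$. Fail if there is none, or if $|J|$ now exceeds $256r$.
> 4. Return $J$.

#### 3.3.2 Pinning Algorithm

> **Algorithm 2:** `TrapTop` for a guess $\lambda$
>
> 1. Set $\varepsilon=2^{-16}$ and $\mu=\varepsilon\lambda$. Compute the capacities, cells and traps.
> 2. Starting from $P=\emptyset$, scan the traps in order of nonincreasing capacity. Add $v$ to $P$ if $C_v$ is disjoint from $C_p$ for all $p\in P$.
> 3. Fail if $|P|>k$. Otherwise set $A=9\big(L+\sum_{p\in P}c_pe_pe_p^{\mathsf T}\big)$ and $r=200\varepsilon(k-|P|)$.
> 4. Let $J=$ `TopUp`$\big(A,\mu,r,\{\sqrt{\gamma_v}\,e_v\}_{v\notin P}\big)$, and return $P\cup J$.

We run Algorithm 2 for every $\lambda=2^j\omega/n^2\le\Delta$ with integer $j\ge0$. We keep the returned set with the largest $\Lambda$, or the empty set if all runs fail.

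For edge addition, each pin becomes a connection to a vertex of maximum capacity. Appendix C specifies this variant.

### 3.4 Theoretical Analysis

Theorems 1, 2 and 3 are proved in Appendices B, C and D. We have not optimized the constants.

**Theorem 1 (Pinning).** *For every weighted graph, all gains and every budget $1\le k<n$, `TrapTop` returns a set $S$ with*
$$|S|\le k\qquad\text{and}\qquad\Lambda(S)\ge2^{-26}\,\mathrm{OPT}_{\rm pin}.$$

*Remark 1.* A constant loss is unavoidable unless $\mathrm P=\mathrm{NP}$. This follows from the reduction in [14] from vertex cover in 3-regular graphs. With infinite gains, a vertex cover $S\neq V$ has $\Lambda(S)=3$. If $S$ misses an edge $\{u,v\}$, then $f=e_u+e_v$ shows that $\Lambda(S)\le2$. Hence any ratio above $2/3$ is NP-hard.

**Theorem 2 (Algebraic connectivity).** *For every simple graph and all integers $1\le\ell\le k$, the edge variant returns a set $F$ of non-edges with*
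$$|F|\le k+\ell\qquad\text{and}\qquad\lambda_2(G+F)\ge2^{-31}\,\frac\ell k\,\mathrm{OPT}_{\rm edge}.$$
*If $k\ge n-1$, then $|F|\le k$ and $\lambda_2(G+F)\ge2^{-15}\,\mathrm{OPT}_{\rm edge}$.*

*Remark 2.* The ratio does not depend on the degrees, on $n$, or on the size of the optimum. For $k<n-1$ the guarantee is bicriteria. It also requires that every non-edge be available, whereas [10] permits a restricted list of candidates.

**Theorem 3 (Computational cost).** *The pinning algorithm uses $O(kn^3\log(n\Delta/\omega))$ operations. The edge variant uses $O(kn^3\log n)$ operations.*

## 4 Performance Evaluation

We compare guarantees on two explicit families. We report no experiments.

**Greedy pinning.** Take two cliques of size $m\ge2$, and join one vertex of each to an extra vertex $z$. Let the gains be infinite and let $k=2$. The value $\Lambda(\{z\})$ is the smaller root of $x^2-(m+1)x+1$, which exceeds $1/(m+1)$. Any other single pin has value below $1/(2m)$. To see this, use the function equal to $0$ on the pinned clique, $1/2$ at $z$, and $1$ on the other clique.

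The greedy rule therefore starts with $z$. It then leaves one clique unpinned and ends with value at most $1/m$. Pinning the two neighbors of $z$ gives value $1$, so greedy loses a factor $\Omega(n)$.

**Adding edges to a path.** For $k\le n-2$, interlacing gives $\mathrm{OPT}_{\rm edge}\le\lambda_{k+2}(L)=O(k^2/n^2)$. The bound $\Omega(\mathrm{OPT}^2/\Delta)$ thus certifies a ratio of only $O(k^2/n^2)$. Theorem 2 with $\ell=k$ certifies a constant.

## 5 Conclusion

Topping up deficient eigen-directions, with gains capped by capacity and traps handled separately, gives a constant-factor approximation for the grounded Laplacian under an exact budget. It gives the same for algebraic connectivity with an arbitrarily small fixed fraction of extra edges. Removing those extra edges, and obtaining practical constants, remain open.

## Appendix A: Preliminaries

**Lemma 1 (Potentials).** *For all $v\in V$ and $f\in\mathbb R^V$:*

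(a) $(L+\mu I)h_v=c_ve_v$, $\;h_v(v)=g_v(v)=1$, *and* $\mathcal E(g_v)\le16c_v$.

(b) $c_vf(v)^2\le\mathcal E(f)+\mu\|f\|^2$.

(c) $0\le h_v\le1$.

(d) *If $p\ne v$, $c_p\ge c_v$ and $C_p\cap C_v\ne\emptyset$, then $h_p(v)>1/2$.*

*Proof.* The identities in (a) follow from the definitions. They give $\mathcal E(h_v)+\mu\|h_v\|^2=c_v$. Since $x\mapsto(4x-3)_+$ is 4-Lipschitz, $\mathcal E(g_v)\le16c_v$. Part (b) is the Cauchy–Schwarz inequality for $L+\mu I$.

If a function $\phi$ attains a positive maximum at $u$, then $((L+\mu I)\phi)(u)>0$. Applying this to $-h_v$ and to $h_v$ proves (c).

For (d), the maximum of $h_p+h_v$ exceeds $3/2$. By the same principle it is attained at $p$ or $v$, where the values are $1+h_v(p)$ and $1+h_p(v)$. Symmetry of $(L+\mu I)^{-1}$ gives $h_v(p)=(c_v/c_p)h_p(v)\le h_p(v)$. Hence $h_p(v)>1/2$. ∎

## Appendix B: Proof of Theorem 1 (Pinning)

We first analyze Algorithm 1. The weights $x_i$ below need only exist, since the algorithm never uses them.

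**Lemma 2 (Top-up).** *Suppose that $b_ib_i^{\mathsf T}\preceq A+\mu I$ for all $i$. Suppose also that there are $x_i\in[0,1/12]$ with*
$$\sum_ix_i\le r\qquad\text{and}\qquad A+\sum_ix_ib_ib_i^{\mathsf T}\succeq\mu I .$$
*Then Algorithm 1 does not fail, and it returns $J$ with*
$$|J|\le256r\qquad\text{and}\qquad52A+\sum_{i\in J}b_ib_i^{\mathsf T}\succeq\mu I .$$

*Proof.* Let $d$ be the dimension. Put $M=A+\mu I$, $\Pi^\perp=I-\Pi$, $X=\sum_{i\in J}u_iu_i^{\mathsf T}$ and $Y=\sum_ix_iu_iu_i^{\mathsf T}$. The first hypothesis gives $\|u_i\|\le1$.

An eigenvalue $\nu$ of $A$ corresponds to the eigenvalue $(\mu-\nu)/(\mu+\nu)$ of $M^{-1/2}(\mu I-A)M^{-1/2}$, and to $\nu/(\mu+\nu)$ of $M^{-1/2}AM^{-1/2}$. Therefore
$$Y\succeq\tfrac12\Pi-\Pi^\perp,\qquad M^{-1/2}AM^{-1/2}\succeq\tfrac14\Pi^\perp. \tag{1}$$
In particular, $\operatorname{rank}\Pi\le2\operatorname{tr}(\Pi Y)\le2r$.

We track $\operatorname{tr}Z$, which starts at $d/12$. Write $\sigma=\|Z\Pi\|_F^2$ and $N=\Pi Z\Pi$.

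*Steps that raise $t$.* Here $\|N\|\le\sqrt\sigma\le\sqrt{8r}$, so $\delta\|N\|\le1/2$. Thus $Z^{-1}-\delta\Pi$ remains positive definite. By the Woodbury identity its inverse is
$$Z+\delta Z\Pi(I-\delta N)^{-1}\Pi Z .$$
The trace grows by at most $2\delta\sigma\le16r\delta$. Since $t$ never exceeds $13$, the total growth is at most $208r$.

*Steps that add a probe.* Here $\sigma>8r$ and $t<13$. Put
$$\alpha=\|\Pi Z\Pi\|_F^2,\qquad\beta=\|\Pi^\perp Z\Pi\|_F^2,\qquad y=\operatorname{tr}(\Pi ZXZ\Pi)\ge0,$$
so that $\alpha+\beta=\sigma$. Expanding $N=\Pi Z(12I+X-t\Pi)Z\Pi$ gives
$$\operatorname{tr}N=12\sigma+y-t\alpha\ge12\beta+y-\alpha .$$
On the other hand, $\operatorname{tr}N\le\sqrt{\alpha\operatorname{rank}\Pi}\le\sqrt{2r\sigma}\le\sigma/2$. Hence $\beta+y/12\le\sigma/8$, and so $\alpha\ge7\sigma/8$.

Using (1) and $\sum_{i\in J}x_iu_iu_i^{\mathsf T}\preceq X/12$, we obtain
$$\sum_{i\notin J}x_i\|\Pi Zu_i\|^2\ge\frac\alpha2-\beta-\frac y{12}\ge\frac{5\sigma}{16}>\frac{5r}2 .$$
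So an unused index exists, and the selected one satisfies $z:=\|Zu_i\|\ge\|\Pi Zu_i\|\ge3/2$. By the Sherman–Morrison formula, the trace falls by
$$\frac{z^2}{1+u_i^{\mathsf T}Zu_i}\ge\frac{z^2}{1+z}\ge\frac9{10}.$$

*Counting.* At all times, $\operatorname{tr}Z\ge\operatorname{tr}(12I+X)^{-1}\ge(d-|J|)/12$, because $\operatorname{rank}X\le|J|$. Thus
$$\big(\tfrac9{10}-\tfrac1{12}\big)|J|\le208r,$$
which gives $|J|\le256r$.

The loop therefore ends with $t=13$ and $12I+X-13\Pi\succ0$. Equivalently, $X+13\Pi^\perp\succ I$. Apply the second inequality of (1) and conjugate by $M^{1/2}$ to get $\sum_{i\in J}b_ib_i^{\mathsf T}+52A\succeq M\succeq\mu I$. ∎

For the next two lemmas, let $0<\varepsilon\le2^{-16}$ and $\mu=\varepsilon\lambda$. Let $P$ be constructed as in step 2 of Algorithm 2, and define
$$h=\max_{p\in P}h_p,\qquad\chi=(1-2h)_+,\qquad\mathcal E_P(f)=\mathcal E(f)+\sum_{p\in P}c_pf(p)^2 .$$
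An empty maximum is zero. Every trap either belongs to $P$ or has a cell meeting that of an earlier member of $P$. By Lemma 1(d),
$$h(v)>1/2\quad\text{for every trap }v. \tag{2}$$

**Lemma 3 (Cutoff).** *For every $f$, we have $\mu\|fh\|^2\le\mathcal E_P(f)$ and $\mathcal E(f\chi)\le25\,\mathcal E_P(f)$.*

*Proof.* The claim is trivial if $P=\emptyset$. Otherwise, fix $u$ and choose $p\in P$ with $h(u)=h_p(u)$, taking $p=u$ if $u\in P$. Since $h\ge h_p$ everywhere,
$$(Lh)(u)\le(Lh_p)(u)=-\mu h(u)+c_u\mathbf 1\{u\in P\}.$$
We also have the identity
$$\sum_vw_{uv}(h(u)-h(v))^2=2h(u)(Lh)(u)-(L(h^2))(u).$$
Multiply it by $f(u)^2$ and sum over $u$. With
$$\Gamma=\sum_{\{u,v\}}w_{uv}\big(f(u)^2+f(v)^2\big)(h(u)-h(v))^2,$$
this yields
$$\Gamma+2\mu\|fh\|^2\le2\sum_{p\in P}c_pf(p)^2-\sum_{\{u,v\}}w_{uv}\big(f(u)^2-f(v)^2\big)\big(h(u)^2-h(v)^2\big).$$
Factor both differences of squares and use $h(u)+h(v)\le2$. By Cauchy–Schwarz, the last sum has absolute value at most $2\sqrt{2\Gamma\mathcal E(f)}$.

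Bounding this quantity by $\Gamma+2\mathcal E(f)$ proves the first claim. Bounding it by $\Gamma/2+4\mathcal E(f)$ gives $\Gamma\le8\mathcal E_P(f)$.

Finally,
$$(f\chi)(u)-(f\chi)(v)=\frac{\chi(u)+\chi(v)}2\big(f(u)-f(v)\big)+\frac{f(u)+f(v)}2\big(\chi(u)-\chi(v)\big).$$
We have $0\le\chi\le1$ and $|\chi(u)-\chi(v)|\le2|h(u)-h(v)|$. The triangle inequality therefore gives
$$\sqrt{\mathcal E(f\chi)}\le\sqrt{\mathcal E(f)}+\sqrt{2\Gamma}\le5\sqrt{\mathcal E_P(f)}.\qquad∎$$

The next lemma turns an optimal solution into a cheap fractional one. Its formulation covers both problems.

**Lemma 4 (Fractional solution).** *Let $\|\cdot\|_*$ be a seminorm with $\|\cdot\|_*\le\|\cdot\|$. Let $T\subseteq V$, and let $d_s\ge1$ for $s\in T$. Suppose that*
$$\lambda\|\phi\|_*^2\le\mathcal E(\phi)+2\sum_{s\in T}d_s\kappa_s\phi(s)^2\quad\text{for all }\phi. \tag{3}$$
*Then, with $R=\{s\in T:h(s)\le1/2\}$,*
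$$\mu\|f\|_*^2\le9\,\mathcal E_P(f)+200\varepsilon\sum_{s\in R}d_s\gamma_sf(s)^2\quad\text{for all }f .$$

*Proof.* Split $R$ into $R_0=\{s\in R:c_s\le\kappa_s\}$ and $R_1=R\setminus R_0$. Put
$$Q_0=\sum_{s\in R_0}c_sf(s)^2,\qquad Q_1=\sum_{s\in R_1}d_s\kappa_sf(s)^2 .$$
Then $Q_0+Q_1\le\sum_{s\in R}d_s\gamma_sf(s)^2$.

By (2), no $s\in R_0$ is a trap. Hence $\lambda\|g_s\|^2\le2\mathcal E(g_s)\le32c_s$ for $s\in R_0$.

Let $g=\max_{s\in R_0}|f(s)|\,g_s$. The square of this maximum is at most the sum of the squares. Likewise, its squared difference across an edge is at most the sum of the squared differences. Therefore
$$\mathcal E(g)\le16Q_0,\qquad\lambda\|g\|^2\le32Q_0. \tag{4}$$

Define
$$\phi=\operatorname{sign}(f)\,\big(|f|\chi-g\big)_+ .$$
This function vanishes on $T\setminus R$, where $\chi=0$, and on $R_0$, where $g\ge|f|$. It also satisfies $|\phi|\le|f|$ and $|f-\phi|\le2|f|h+g$.

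The map $(a,b)\mapsto\operatorname{sign}(a)(|a|-b)_+$ is 1-Lipschitz in each argument for $b\ge0$. Thus $\sqrt{\mathcal E(\phi)}\le\sqrt{\mathcal E(f\chi)}+\sqrt{\mathcal E(g)}$. Now (3), (4) and Lemma 3 give
$$\sqrt\lambda\,\|\phi\|_*\le5\sqrt{\mathcal E_P(f)}+4\sqrt{Q_0}+\sqrt{2Q_1},$$
$$\sqrt\mu\,\|f-\phi\|\le2\sqrt{\mathcal E_P(f)}+\sqrt{32\varepsilon Q_0}.$$
Combine these using $\|f\|_*\le\|\phi\|_*+\|f-\phi\|$. Since $(4+\sqrt{32})^2+2<100$, Cauchy–Schwarz gives
$$\sqrt\mu\,\|f\|_*\le(2+5\sqrt\varepsilon)\sqrt{\mathcal E_P(f)}+10\sqrt{\varepsilon(Q_0+Q_1)} .$$
Squaring, and using $2(2+5\sqrt\varepsilon)^2\le9$, completes the proof. ∎

*Proof of Theorem 1.* Every run that does not fail respects the budget, because
$$|J|\le256\cdot200\cdot2^{-16}(k-|P|)\le k-|P| .$$
Assume $\mathrm{OPT}_{\rm pin}>0$, and let $S^*$ be optimal.

*Some guess is accurate.* Testing $e_v$ for $v\notin S^*$ gives $\mathrm{OPT}_{\rm pin}\le\Delta$. Every vertex $v$ is joined by a path to some $s\in S^*$ with $\kappa_s>0$. Cauchy–Schwarz along that path gives $f(v)^2\le(n/\omega)\big(\mathcal E(f)+\kappa_sf(s)^2\big)$. Summing over $v$ shows $\mathrm{OPT}_{\rm pin}\ge\omega/n^2$. So some guess satisfies $\mathrm{OPT}_{\rm pin}/2<\lambda\le\mathrm{OPT}_{\rm pin}$. Fix this guess.

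*The traps fit the budget.* For $p\in P$, the cell $C_p$ meets $S^*$. Otherwise $g_p$ would show $\Lambda(S^*)<\lambda/2$. These cells are disjoint, and $h>3/4$ on each of them. Hence $|P|\le k$, and the set $R=\{s\in S^*:h(s)\le1/2\}$ satisfies
$$|R|\le k-|P|,\qquad R\cap P=\emptyset .$$

*The top-up succeeds.* Apply Lemma 4 with $T=S^*$, $d_s=1$ and $\|\cdot\|_*=\|\cdot\|$. It gives
$$A+200\varepsilon\sum_{s\in R}\gamma_se_se_s^{\mathsf T}\succeq\mu I .$$
So the weights $x_s=200\varepsilon\le1/12$ on $R$, and zero elsewhere, satisfy the second hypothesis of Lemma 2. Lemma 1(b) supplies the first. We conclude that
$$468\,\mathcal E_P(f)+\sum_{v\in J}\gamma_vf(v)^2\ge\mu\|f\|^2\quad\text{for all }f .$$
The sets $P$ and $J$ are disjoint, $c_p\le\kappa_p$ on $P$, and $\gamma_v\le\kappa_v$ everywhere. Therefore
$$\Lambda(P\cup J)\ge\mu/468\ge2^{-25}\lambda\ge2^{-26}\,\mathrm{OPT}_{\rm pin}.\qquad∎$$

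## Appendix C: Proof of Theorem 2 (Algebraic Connectivity)

A connected simple graph has $1/n^2\le\lambda_2\le n$. The edge variant tries all $\lambda=2^j/n^2\le n$ with integer $j\ge0$. It keeps the best output, or the empty set if all runs fail. Every call to `TopUp` is made on the space $\mathbf 1^\perp$.

For the analysis, assume $\mathrm{OPT}_{\rm edge}>0$ and let $F^*$ be optimal. Fix a guess with $\mathrm{OPT}_{\rm edge}/2<\lambda\le\mathrm{OPT}_{\rm edge}$.

**Case $k\ge n-1$.** If $\lambda<512$, complete a spanning star. This gives $\lambda_2\ge1>\lambda/512$.

Otherwise, call `TopUp` with $A=L$, $\mu=\lambda/256\ge2$, $r=k/256$, and one probe $e_u-e_v$ for each non-edge. Each probe has squared norm $2\le\mu$. Weight $1/256$ on each edge of $F^*$ is a valid fractional solution. Lemma 2 yields at most $k$ edges with $\lambda_2\ge\mu/52\ge2^{-15}\,\mathrm{OPT}_{\rm edge}$.

**Case $k<n-1$.** The algorithm is as follows.

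1. Set all gains to $1$, $\varepsilon=2^{-20}\ell/k$ and $\mu=\varepsilon\lambda$. Construct $P$ as in step 2 of Algorithm 2, and fail if $|P|>k+1$.
2. Choose a vertex $o$ of maximum capacity. Define $A$ by $f^{\mathsf T}Af=9\,\mathcal E_P(f-f(o)\mathbf 1)$.
3. Call `TopUp` with $r=1600\varepsilon k$ and, for each $s\ne o$, with $k$ copies of the probe $\frac12\sqrt{\gamma_s}\,(e_s-e_o)$.
4. For each selected probe $i\in J$, let $s_i$ be its vertex. Choose pairwise distinct relay vertices $z_i\in V$.
5. Add the pairs $\{p,o\}$ for $p\in P$, and the pairs $\{s_i,z_i\}$ and $\{z_i,o\}$ for $i\in J$. Omit loops, repetitions and existing edges.

*Budget.* In a run that does not fail, $|J|\le256r<\ell/2<n$. So the relays exist, and
$$|F|\le|P|+2|J|\le(k+1)+(\ell-1)=k+\ell .$$

*Step 1 succeeds.* The functions $g_p$, $p\in P$, have disjoint supports, and each edge meets at most two of these supports. Every nonzero $f=\sum_pa_pg_p$ therefore satisfies
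$$\mathcal E(f)\le2\sum_pa_p^2\,\mathcal E(g_p)<\lambda\|f\|^2 .$$
If $|P|\ge k+2$, some such $f$ is orthogonal to $\mathbf 1$ and takes equal values at the two ends of each edge of $F^*$. This contradicts $\lambda_2(G+F^*)\ge\lambda$.

*Step 3 succeeds.* Since $\gamma_s\le c_s\le c_o$, Lemma 1(b) gives
$$\tfrac14\gamma_s(f(s)-f(o))^2\le\tfrac12c_sf(s)^2+\tfrac12c_of(o)^2\le\mathcal E(f)+\mu\|f\|^2 .$$
This verifies the first hypothesis of Lemma 2.

Let $T$ be the set of endpoints of $F^*$, and let $d_s$ be the degree of $s$ in $F^*$. Then $d_s\le k$ and $\sum_sd_s\le2k$. Let $\|\phi\|_*$ be the distance from $\phi$ to the constant functions. Condition (3) holds because $(\phi(u)-\phi(v))^2\le2\phi(u)^2+2\phi(v)^2$. For $f\perp\mathbf 1$, Lemma 4 applied to $f-f(o)\mathbf 1$ gives
$$\mu\|f\|^2\le f^{\mathsf T}Af+200\varepsilon\sum_{s\in T}d_s\gamma_s(f(s)-f(o))^2 .$$
Put weight $800\varepsilon\le1/12$ on $d_s$ copies of the probe of each $s\in T\setminus\{o\}$. The total weight is at most $r$, so the second hypothesis holds as well.

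*Value.* By Lemma 2, and since $c_p\le1$ on $P$ and $\gamma_s\le1$, every $f\perp\mathbf 1$ satisfies
$$\mu\|f\|^2\le468\Big(\mathcal E(f)+\sum_{p\in P}(f(p)-f(o))^2\Big)+\frac14\sum_{i\in J}(f(s_i)-f(o))^2 .$$
Let $\mathcal E'$ be the energy of $G+F$. The expression in large parentheses is at most $2\mathcal E'(f)$. Also,
$$(f(s_i)-f(o))^2\le2(f(s_i)-f(z_i))^2+2(f(z_i)-f(o))^2 .$$
The two pairs used by probe $i$ are different, and both contain $z_i$. Since the relays are distinct, each edge is used by at most two probes. The last term in the bound on $\mu\|f\|^2$ is therefore at most $\mathcal E'(f)$. Hence
$$\lambda_2(G+F)\ge\frac\mu{937}\ge2^{-31}\,\frac\ell k\,\mathrm{OPT}_{\rm edge}.\qquad∎$$

## Appendix D: Proof of Theorem 3 (Computational Cost)

For one guess, the capacities, cells, traps and diagonalization cost $O(n^3)$. Algorithm 1 raises $t$ at most $O(1+\sqrt r)$ times and adds at most $256r+1$ probes, so it has $O(k)$ iterations.

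In each iteration, form $K=M^{-1/2}Z\Pi ZM^{-1/2}$, where $M=A+\mu I$, in $O(n^3)$ operations. There are at most $n^2$ probes, each with at most two nonzero entries. All scores $\|\Pi Zu_i\|^2=b_i^{\mathsf T}Kb_i$ therefore cost $O(n^2)$. Evaluating the output takes one more eigendecomposition.

There are $O(\log(n\Delta/\omega))$ guesses for pinning and $O(\log n)$ for edge addition. ∎

## Appendix E: Related Work

**Pinning and sampling on graphs.** Pirani and Sundaram [13] bound $\Lambda(S)$ for a given set. Wang et al. [14] prove hardness and design fast heuristics. The same objective appears in graph signal sampling with infinite gains [2] and finite gains [3]. Cohen-Addad et al. [7] study a cut-based analogue and give an algorithm with a logarithmic increase in the budget.

**Spectral augmentation.** Ghosh and Boyd [8] introduced a semidefinite relaxation and a rule that adds the edge best aligned with the Fiedler vector. Mosk-Aoyama [12] proved NP-hardness. The closest earlier algorithm is that of Kolla et al. [10]. It already restricts a lower barrier to a low-dimensional eigenspace, and it gives a constant factor with $O(k)$ weighted edges when $k\ge n$.

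**Sources of the technique.** The scheme of thresholding a spectrum and selecting aligned probes is taken from [11], although none of its lemmas is used. The potential $\operatorname{tr}Z$ is due to Batson, Spielman and Srivastava [4], and one-sided versions are used in experimental design [1]. Charging disjoint cells to optimal pins follows the $k$-center argument of Hochbaum and Shmoys [9]. Capping coefficients is standard in covering problems [5]. Capacities are classical, and Lemma 3 is a discrete Caccioppoli inequality. The main new step is Lemma 4 together with the definition of traps, which makes an exact budget possible.
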